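# ESSENTIAL MINIMA FOR MEASURABLE RANDOM PREORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lépinette proved the existence of the essential minimum of a closed decomposable family of random vectors, under a boundedness condition and for two types of preorders with semicontinuous representations. We consider an arbitrary random preorder with measurable graph on a standard Borel space. We show that the essential minimum exists for every non-empty family in which decreasing sequences have lower bounds if and only if, almost surely, the preorder has no strictly decreasing sequence of length ℵ₁. This contains Lépinette's theorem, and needs no representation, closedness or decomposability. We also show that the pointwise hypothesis of Zorn's lemma always yields a minimal random variable exactly on those complete probability spaces where coanalytic sets admit measurable selections. On the Lebesgue space, this random Zorn lemma is equivalent to the measurability of all $\mathbf\Delta^1_2$ sets, hence undecidable in ZFC if ZFC is consistent. An application to super-hedging is given.

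*2020 Mathematics Subject Classification.* 60D05, 28B20, 06A06, 03E15, 91G20.

*Key words and phrases.* Random preorders, Random sets, Essential minimum, Measurable selection, Transaction costs.

## 1. INTRODUCTION

In a market with transaction costs, financial positions are vectors, and they are compared through solvency sets that depend on future prices, see [9]. The comparison is thus random and incomplete. In general a claim has no cheapest hedge, and one asks instead whether every hedge can be reduced to a minimal one. Kabanov and Lépinette [7, 8] studied such questions for preorders with continuous multi-utility representations. The closest result to ours, and the most general of its kind that we know, is due to Lépinette [13, Theorem 4.1]. It gives the existence of the essential minimum of a family of $\mathbb R^d$-valued random variables that is closed, decomposable and satisfies a boundedness condition. The preorder must be defined either by a superadditive upper semicontinuous function together with a separating utility (type I), or by countably many lower semicontinuous utilities (type II).

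The proof in [13] optimises expected values of the representing functions. Like the Brézis–Browder ordering principle [2], it relies on a monotone real function. Already for the lexicographic order of the plane, no real function is strictly monotone.

In this paper we assume only that the graph of the preorder is measurable. Our main result (Theorem 4.1) characterises the random preorders for which the essential minimum exists for all non-empty families in which decreasing sequences have lower bounds. They are those which, almost surely, have no strictly decreasing sequence of length $\aleph_1$. In particular, the theorem of [13] holds as soon as limits of decreasing sequences are lower bounds, and it extends to Polish spaces (Corollary 4.2). This covers all preorders with closed lower sections and all random convex cones of $\mathbb R^d$, closed or not.

The difficulty is that an uncountable chain of random variables involves uncountably many null sets, so it need not be a chain at any point of $\Omega$. We show that it can be replaced by another chain with a single exceptional set (Theorem 4.3). The argument borrows from set theory. It uses a probabilistic form of Keisler's quantifier "for uncountably many" [11], finite approximations of analytic relations as in Shelah [15] and Kubiś and Shelah [12], and a variant of the finite amalgamations of Velleman [17] and Todorcevic [16]. A related known fact is that the existence of an uncountable homogeneous set for an analytic colouring is absolute [12, Proposition 3.2]. Our proof is direct and uses neither logic nor forcing.

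For the selections of a random set, one might hope to assume only that, for each $\omega$, every chain has a lower bound. We prove that this suffices exactly when the probability space has a selection property for coanalytic sets (Theorem 6.4). Consequently, if ZFC is consistent, it neither proves nor refutes this random Zorn lemma, even for the family of all $[0,1]$-valued random variables on the Lebesgue space. For other uses of set-theoretic axioms in financial selection problems, see [1].

Sections 2 and 3 contain the preliminaries and examples. The main results are in Section 4. Section 5 treats super-hedging, and Section 6 treats minimisation on a random set.

## 2. MEASURABILITY OF RANDOM SETS

We work in ZFC. Throughout, $(\Omega,\mathcal F,\mathbb P)$ is a complete probability space and $E$ is a non-empty standard Borel space. Sub-σ-algebras contain the null sets. We write $\aleph_1$ for the first uncountable ordinal, $\mathbb N=\{0,1,\dots\}$ and $\mathcal N=\mathbb N^{\mathbb N}$. The first $k$ terms of $x\in\mathcal N$ form the sequence $x|k$. Recall that $E$ is isomorphic to a Borel subset of $\mathcal N$, and to $[0,1]$ if it is uncountable [10, Section 15].

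A *random set* is a map $\omega\mapsto D(\omega)\subset E$ with graph in $\mathcal F\otimes\mathcal B(E)$. For a sub-σ-algebra $\mathcal H$, we denote by $L^0(D,\mathcal H)$ the set of $\mathcal H$-measurable $\gamma$ with $\gamma\in D$ a.s., modulo a.s. equality. A family is *$\mathcal H$-decomposable* if it is stable under pasting along finite $\mathcal H$-measurable partitions.

**Theorem 2.1** ([3, Theorems III.22 and III.23]). *If $D$ is a random set, then $\{D\ne\emptyset\}\in\mathcal F$, and some random variable $\gamma$ satisfies $\gamma(\omega)\in D(\omega)$ at every point of this event.*

**Lemma 2.2.** *For every random set $D$, there are an $\mathcal N$-valued random variable $\phi$ and a Borel set $D'\subset\mathcal N\times E$ such that $D(\omega)$ is the section $D'_{\phi(\omega)}$ for all $\omega$. The same $\phi$ may be used for countably many random sets.*

*Proof.* Countably many variables $\phi$ can be merged into one, since $\mathcal N^{\mathbb N}$ is homeomorphic to $\mathcal N$. Hence the graphs with such a representation form a σ-algebra. It contains the measurable rectangles. □

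In the rest of this section, events are taken modulo null sets. A monotone real function on $\aleph_1$ is eventually constant. Hence so is a monotone family of events indexed by $\aleph_1$. For an arbitrary family of events $(A_\alpha)_{\alpha<\aleph_1}$, we may therefore define
$$Q_\alpha A_\alpha:=\text{the eventual value of }\ \beta\mapsto\operatorname*{ess\,sup}_{\alpha\ge\beta}A_\alpha .$$
On a one-point probability space, this event occurs when uncountably many $A_\alpha$ do. For events $A(a)$ indexed by $a=(a_0,\dots,a_{m-1})\in\aleph_1^m$, put
$$QA:=Q_{a_0}\cdots Q_{a_{m-1}}A(a).$$

**Lemma 2.3.**

(i) *If the event $B$ does not depend on $a$, then $QB=B$ and $Q(B\cap A)=B\cap QA$.*

(ii) *$Q\big(\bigcup_{n\in\mathbb N}A^n\big)=\bigcup_{n\in\mathbb N}QA^n$.*

(iii) *If $A(a)\subset A'(a)$ for all strictly increasing $a$, then $QA\subset QA'$.*

*Proof.* For $m=1$, (i) and (ii) follow from the same identities for essential suprema. In (ii), take $\beta$ so large that all the countably many families have reached their eventual values. The general case follows by iteration. For (iii), note that $Q_{a_{m-1}}$ is monotone and ignores the values $a_{m-1}\le a_{m-2}$, and use induction on $m$. □

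## 3. RANDOM PREORDERS

Let $\gg$ be a preorder on a set $Y$. We write $x\sim y$ if $x\gg y$ and $y\gg x$. We write $x\succ y$ if $x\gg y$ but not $y\gg x$. An *order* is an antisymmetric preorder. A point $x$ *dominates* $y$ if $x\gg y$, and it is *minimal* if no $y\in Y$ satisfies $x\succ y$. The set of minimal points is $\operatorname{Min}Y$.

**Definition 3.1.** The preordered set $Y$ is

- *σ-inductive* if every sequence $x_0\gg x_1\gg\cdots$ in $Y$ has a lower bound in $Y$;
- *short* if it contains no family $(x_\alpha)_{\alpha<\aleph_1}$ with $x_\alpha\succ x_\beta$ for all $\alpha<\beta$.

A preorder on a Polish space is *monotonically closed* if the limit of every convergent decreasing sequence is a lower bound of that sequence.

Under the last condition, every cluster point of a decreasing sequence is also a lower bound.

**Lemma 3.2.** *A monotonically closed preorder on a Polish space is short.*

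*Proof.* Suppose that $(x_\alpha)_{\alpha<\aleph_1}$ is strictly decreasing, and fix a countable base. Only countably many terms lie in some basic open set that contains only countably many terms. Hence there is $\alpha_0$ such that every neighbourhood of $x_{\alpha_0}$ contains terms of arbitrarily large index. Choose $\alpha_0<\alpha_1<\cdots$ with $x_{\alpha_n}\to x_{\alpha_0}$. Then $x_{\alpha_1}\gg x_{\alpha_0}$, a contradiction. □

**Definition 3.3.** A *random preorder* is a family $(\gg_\omega)_{\omega\in\Omega}$ of preorders on $E$ such that $\{(\omega,x,y):x\gg_\omega y\}\in\mathcal F\otimes\mathcal B(E^2)$.

For random variables, $\gamma\gg\gamma'$ means that $\gamma(\omega)\gg_\omega\gamma'(\omega)$ a.s. Thus $\gamma\succ\gamma'$ means that, in addition, $\gamma(\omega)\succ_\omega\gamma'(\omega)$ with positive probability.

**Example 3.4.** A preorder whose lower sections $\{y:x\gg y\}$ are closed is monotonically closed. This includes both types in [13]. For type I, the lower sections are $\{y:L(x-y)\ge0\}$ with $L$ upper semicontinuous. For type II, they are $\bigcap_i\{y:u_i(y)\le u_i(x)\}$ with each $u_i$ lower semicontinuous.

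**Example 3.5.** Let $G\subset\mathbb R^d$ be any convex cone containing $0$, and let $x\gg y$ mean $x-y\in G$. This preorder is monotonically closed. To see it, it suffices to check that the sum of a convergent series $\sum v_j$ with $v_j\in G$ lies in $G$. Let $G'\subset G$ be the convex cone generated by the $v_j$. Once $v_0,\dots,v_n$ span the linear hull of $G'$, their sum is in the relative interior of $G'$. The remainder of the series is in $\operatorname{cl}G'$, so the total sum is in $G'$.

In particular, lexicographic orders are covered. For $d\ge2$ their lower sections are not closed, so they are of neither type I nor type II.

**Example 3.6.** Shortness does not require any compatibility with a topology. Every total Borel preorder is short, since by [5] it is represented by a map into the lexicographic order $\{0,1\}^\alpha$ for some countable ordinal $\alpha$. Every preorder with countable lower sections is also short.

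On the other hand, for subsets of $\mathbb N$, let $x\gg y$ mean that $y\setminus x$ is finite. This Borel preorder is not short, because every decreasing sequence of infinite sets has an infinite strict lower bound.

We now recall the essential minimum of [13]. For $X\subset L^0(E,\mathcal F)$, put $X_{\mathcal H}=X\cap L^0(E,\mathcal H)$.

**Definition 3.7.** We say that $\operatorname{Essmin}^w_{\mathcal H}(X)$ *exists* and equals $\hat X\subset X_{\mathcal H}$ if:

(i) each element of $X_{\mathcal H}$ dominates an element of $\hat X$;

(ii) comparable elements of $\hat X$ are equivalent;

(iii) $\hat X$ contains every element of $X_{\mathcal H}$ equivalent to one of its elements.

For a random order, (iii) is automatic, and the set is denoted by $\operatorname{Essmin}_{\mathcal H}(X)$.

**Lemma 3.8.** *$\operatorname{Essmin}^w_{\mathcal H}(X)$ exists if and only if each element of $X_{\mathcal H}$ dominates an element of $\operatorname{Min}X_{\mathcal H}$. It then equals $\operatorname{Min}X_{\mathcal H}$.*

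*Proof.* Conditions (i) and (ii) give $\hat X\subset\operatorname{Min}X_{\mathcal H}$, while (i) and (iii) give the reverse inclusion. Moreover, $\operatorname{Min}X_{\mathcal H}$ always satisfies (ii) and (iii). □

## 4. MAIN RESULTS

**Theorem 4.1.** *Let $\gg$ be a random preorder on a standard Borel space $E$, and let $D$ be a random set with non-empty values, for instance $D=E$. The following are equivalent.*

(a) *For almost every $\omega$, $(D(\omega),\gg_\omega)$ is short.*

(b) *$L^0(D,\mathcal F)$ is short.*

(c) *For every sub-σ-algebra $\mathcal H$ and every $X\subset L^0(D,\mathcal F)$ such that $X_{\mathcal H}$ is non-empty and σ-inductive, $\operatorname{Essmin}^w_{\mathcal H}(X)$ exists and is non-empty.*

(d) *Every non-empty, $\mathcal F$-decomposable, σ-inductive subset of $L^0(D,\mathcal F)$ has a minimal element.*

**Corollary 4.2.** *Let $E$ be Polish and let the random preorder be a.s. monotonically closed. Suppose that $X_{\mathcal H}$ is non-empty, $\mathcal H$-decomposable and closed in probability, and that every decreasing sequence in $X_{\mathcal H}$ has a.s. a cluster point in $E$. Then $\operatorname{Essmin}^w_{\mathcal H}(X)$ exists and is non-empty.*

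In [13, Theorem 4.1], $E=\mathbb R^d$, and it is assumed that $\liminf_n|\gamma_n|<\infty$ a.s. for every sequence of $X_{\mathcal H}$ with an upper bound in $X_{\mathcal H}$. This implies our cluster point condition. By Example 3.4, that theorem is a special case of Corollary 4.2.

The main step concerns arbitrary measurable relations. Given $R\subset E^2$, a *long $R$-sequence* is a family $(x_\alpha)_{\alpha<\aleph_1}$ with $(x_\alpha,x_\beta)\in R$ for all $\alpha<\beta$.

**Theorem 4.3.** *Let $R$ be a random subset of $E^2$, and let $W$ be the set of $\omega$ for which a long $R(\omega)$-sequence exists.*

(i) *We have $W\in\mathcal F$. There are random variables $(\xi_\alpha)_{\alpha<\aleph_1}$ whose values form a long $R(\omega)$-sequence at every $\omega\in W$.*

(ii) *Let $A\in\mathcal F$, and let $(\gamma_\alpha)_{\alpha<\aleph_1}$ be random variables such that, for each pair $\alpha<\beta$, we have $(\gamma_\alpha,\gamma_\beta)\in R$ a.s. on $A$. Then $\mathbb P(A\setminus W)=0$.*

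To prove it, we need two combinatorial lemmas. For $m\ge1$, put $[m]=\{0,\dots,m-1\}$ and $m^+=m+m(m+1)/2$. Divide $[m^+]$ into consecutive intervals
$$[m],\ J_0,\ \dots,\ J_{m-1},\qquad |J_r|=m-r.$$
For $r<m$, let $e_r:[m]\to[m^+]$ be the strictly increasing map that fixes $0,\dots,r-1$ and sends $\{r,\dots,m-1\}$ onto $J_r$. Let $e_m$ be the inclusion. If $e_r(j)=e_{r'}(j)$, then $r=r'$ or $j<\min(r,r')$. Therefore
$$e_r(j)=e_{r'}(j)\ \Longrightarrow\ e_r(i)=e_{r'}(i)\ \text{ for all } i\le j. \tag{4.1}$$

**Lemma 4.4.** *Given events $A(a)$, $a\in\aleph_1^m$, define $A^+(b)=\bigcap_{r=0}^mA(b\circ e_r)$ for $b\in\aleph_1^{m^+}$. Then $QA^+=QA$.*

*Proof.* Put $A_r(a_0,\dots,a_{r-1})=Q_{a_r}\cdots Q_{a_{m-1}}A(a)$, so that $A_m=A$ and $A_0=QA$. The variables $b_j$, $j\in J_r$, occur only in the factor $A(b\circ e_r)$. Eliminating $J_{m-1},\dots,J_0$ in turn by Lemma 2.3(i), we obtain
$$QA^+=Q_{b_0}\cdots Q_{b_{m-1}}\bigcap_{r=0}^mA_r(b_0,\dots,b_{r-1}).$$
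Only the last factor depends on $b_{m-1}$, and $Q_{b_{m-1}}$ turns it into the preceding factor. After $m$ such steps, only $A_0$ remains. □

Set $m_0=1$ and $m_{k+1}=m_k^+$. Let $\mathcal E_k$ be the set of the maps $e_r:[m_k]\to[m_{k+1}]$. For $f,g\in\prod_k[m_k]$, we say that $(f,g)$ is *linked at $k$* if $f(k)<g(k)$ and some $e\in\mathcal E_k$ satisfies
$$f(k+1)=e(f(k)),\qquad g(k+1)=e(g(k)).$$
Being linked at $k$ is transitive. Indeed, if $(f,g)$ and $(g,h)$ are linked at $k$, then by (4.1) the map used for $(g,h)$ also sends $f(k)$ to $f(k+1)$.

**Lemma 4.5.** *There is a family $(f_\alpha)_{\alpha<\aleph_1}$ in $\prod_k[m_k]$ such that, whenever $\alpha<\beta$, the pair $(f_\alpha,f_\beta)$ is linked at all large $k$.*

*Proof.* Say that $f$ is *regular at $k$* if $f(k+1)=e(f(k))$ for some $e\in\mathcal E_k$, and that $f$ *rests at $k$* if $f(k+1)=f(k)$. We construct the family recursively, requiring also that each $f_\alpha$ be regular at all large $k$ and rest infinitely often. Start with $f_0=0$.

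Let $0<\beta<\aleph_1$. Take a non-decreasing sequence $(\alpha_n)$ cofinal in $\beta$, constant if $\beta$ is a successor, and write $h_n=f_{\alpha_n}$. Choose integers $k_0<l_0<k_1<l_1<\cdots$ such that:

- $h_n$ rests at $k_n$ and at $l_n$, and is regular at every $k\ge k_n$;
- for $i<n$, either $h_i=h_n$ or $(h_i,h_n)$ is linked at every $k\ge k_n$.

Since $h_{n+1}$ rests at $k_{n+1}$, so does $h_n$, by (4.1) applied with the inclusion.

Put $g(k)=0$ for $k\le k_0$. For $k\ge k_0$, put $g(k+1)=e(g(k))$, where $e\in\mathcal E_k$ is chosen as follows:

- if $k=k_n$, then $e=e_{g(k)}$;
- if $k=l_n$, then $e$ is the inclusion;
- for any other $k$ between $k_n$ and $k_{n+1}$, take $e$ with $e(h_n(k))=h_n(k+1)$.

Thus $g$ is regular from $k_0$ on and rests at each $l_n$. The first rule gives
$$g(k_n+1)\ge m_{k_n}>h_n(k_n)=h_n(k_n+1).$$
As the maps $e$ are strictly increasing, $(h_n,g)$ is linked at every $k$ with $k_n<k<k_{n+1}$, and $h_n(k_{n+1})<g(k_{n+1})$. At $k=k_{n+1}$, the map $e_{g(k)}$ fixes $h_n(k)$ and $h_n$ rests, so the pair is linked there too.

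By transitivity, $(h_i,g)$ is linked at every $k>k_i$. By cofinality and transitivity again, $f_\beta=g$ has the required properties. □

*Proof of Theorem 4.3.* We regard $E$ as a Borel subset of $\mathcal N$, and $R$ as a random subset of $\mathcal N^2$. This does not change the long $R(\omega)$-sequences.

*Step 1: finite patterns.* Every Borel set is a projection of a closed set along $\mathcal N$. By Lemma 2.2, there are thus a random variable $\phi$ and a closed set $F\subset\mathcal N^4$ such that
$$(x,y)\in R(\omega)\iff(\phi(\omega),x,y,z)\in F\ \text{ for some }z\in\mathcal N.$$

A *pattern of level $k$* is an array $p=(p_{ij})_{0\le i\le j<m_k}$ with entries in $\mathbb N^k$. Its diagonal entries will approximate points, and its other entries will approximate the witnesses $z$. There are countably many patterns, and exactly one of level $0$. Let $C(p)$ be the event that, for all $i<j<m_k$, the quadruple $(\phi|k,p_{ii},p_{jj},p_{ij})$ extends to a point of $F$.

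A pattern $q$ of level $k+1$ *refines* $p$ if $q_{e(i)e(j)}$ extends $p_{ij}$ for all $e\in\mathcal E_k$ and $i\le j<m_k$. Let $\Pi$ be the set of sequences $\pi=(\pi^k)_{k\in\mathbb N}$ in which $\pi^k$ has level $k$ and $\pi^{k+1}$ refines $\pi^k$. It is a closed subset of a countable product of countable discrete spaces. The formula
$$\Gamma(\omega)=\{\pi\in\Pi:\ \omega\in C(\pi^k)\text{ for all }k\}$$
defines a random set. Hence $W'=\{\Gamma\ne\emptyset\}$ belongs to $\mathcal F$.

*Step 2: from patterns to long sequences.* Fix $\alpha\le\beta$. By Lemma 4.5, from some $k$ on, independently of $\pi$, the finite sequences
$$\pi^k_{f_\alpha(k)\,f_\beta(k)}$$
are defined and extend one another. For $\alpha=\beta$, this follows from the link between $f_\alpha$ and $f_{\alpha+1}$. Their union defines a continuous map $z_{\alpha\beta}:\Pi\to\mathcal N$.

Let $\pi\in\Gamma(\omega)$ and $\alpha<\beta$. Since $F$ is closed,
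$$\big(\phi(\omega),z_{\alpha\alpha}(\pi),z_{\beta\beta}(\pi),z_{\alpha\beta}(\pi)\big)\in F.$$
Thus $(z_{\alpha\alpha}(\pi))_{\alpha<\aleph_1}$ is a long $R(\omega)$-sequence, and $W'\subset W$. Take a measurable selection $\pi(\omega)$ of $\Gamma$ on $W'$. Put $\xi_\alpha(\omega)=z_{\alpha\alpha}(\pi(\omega))$ on $W'$, and let $\xi_\alpha$ be a fixed point of $E$ elsewhere.

*Step 3: under the assumptions of* (ii), $\mathbb P(A\setminus W')=0$. Put $\zeta_{\alpha\alpha}=\gamma_\alpha$. For $\alpha<\beta$, use Theorem 2.1 to choose $\zeta_{\alpha\beta}$ with $(\phi,\gamma_\alpha,\gamma_\beta,\zeta_{\alpha\beta})\in F$ a.s. on $A$. For a pattern $p$ of level $k$ and a strictly increasing $a\in\aleph_1^{m_k}$, put
$$B_p(a)=A\cap\{\zeta_{a_ia_j}|k=p_{ij}\text{ for all }i\le j<m_k\}.$$
Put $B_p(a)=\emptyset$ for all other $a$. By Lemma 2.3, $QB_p\subset C(p)$ a.s., and $QB_p=A$ for the pattern of level $0$.

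Let $b\in\aleph_1^{m_{k+1}}$ be strictly increasing, and let $\omega\in B_p^+(b)$. The pattern $q_{ij}=\zeta_{b_ib_j}(\omega)|(k+1)$ refines $p$, and $\omega\in B_q(b)$. Lemmas 4.4 and 2.3 therefore give
$$QB_p=QB_p^+\subset\bigcup_{q\text{ refines }p}QB_q\quad\text{a.s.}$$

Fix versions of the countably many events $QB_p$. Outside a single null set, all the relations just obtained for them hold. For $\omega\in A$ outside this set, we can successively choose $\pi^0,\pi^1,\dots$, each refining the previous one, with $\omega\in QB_{\pi^k}$. Then $\pi\in\Gamma(\omega)$.

*Step 4: $W\subset W'$.* Let $\omega\in W$. Apply Step 3 on the one-point probability space $\{\omega\}$, with the same $F$, the constant $\phi(\omega)$ and a long $R(\omega)$-sequence. It gives $\Gamma(\omega)\neq\emptyset$.

Hence $W=W'$, and Steps 1–3 prove (i) and (ii). □

*Proof of Theorem 4.1.* We use Theorem 4.3 with
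$$R(\omega)=\{(x,y)\in D(\omega)^2:x\succ_\omega y\}.$$
Condition (a) then reads $\mathbb P(W)=0$.

(a)⇒(b). Suppose that $(\gamma_\alpha)_{\alpha<\aleph_1}$ is strictly decreasing in $L^0(D,\mathcal F)$. For $\alpha<\beta$, the event $A_{\alpha\beta}=\{(\gamma_\alpha,\gamma_\beta)\in R\}$ has positive probability. By transitivity, modulo null sets, it increases with $\beta$ and decreases with $\alpha$.

Hence there are $b(\alpha)>\alpha$ and events $A_\alpha$ such that $A_{\alpha\beta}=A_\alpha$ a.s. for all $\beta\ge b(\alpha)$. The $A_\alpha$ decrease, so from some $\alpha_0$ on they equal one event $A$, and $\mathbb P(A)>0$. Starting from $\alpha_0$, choose $(\alpha_\iota)_{\iota<\aleph_1}$ with $\alpha_\kappa\ge b(\alpha_\iota)$ whenever $\iota<\kappa$. Theorem 4.3(ii) applies to $A$ and $(\gamma_{\alpha_\iota})_\iota$, and gives $\mathbb P(W)>0$.

(b)⇒(c). Suppose that $\gamma_0\in X_{\mathcal H}$ dominates no minimal element of $X_{\mathcal H}$. We build a strictly decreasing family $(\gamma_\alpha)_{\alpha<\aleph_1}$ in $X_{\mathcal H}$. At a successor step, we use that the preceding term is not minimal. At a countable limit ordinal, we take a lower bound of a cofinal subsequence, which is strictly below all earlier terms. This contradicts (b), and Lemma 3.8 concludes.

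(c)⇒(d). Take $\mathcal H=\mathcal F$ and use Lemma 3.8.

(d)⇒(a). Suppose that $\mathbb P(W)>0$. Take the $\xi_\alpha$ of Theorem 4.3(i), and redefine all of them outside $W$ as one fixed selection of $D$. Let $X$ consist of the variables obtained by pasting finitely many $\xi_\alpha$ along a measurable partition. It is non-empty and decomposable.

A countable subset of $X$ involves only countably many indices. If $\beta$ exceeds them all, then $\xi_\beta$ is a strict lower bound of that subset. So $X$ is σ-inductive and has no minimal element. □

*Proof of Corollary 4.2.* By Lemma 3.2 and Theorem 4.1, it suffices to show that $X_{\mathcal H}$ is σ-inductive. Let $(\gamma_n)$ be decreasing, and let $\delta$ be a compatible metric. The set of cluster points $\{x:\liminf_n\delta(\gamma_n,x)=0\}$ is an $\mathcal H$-measurable random set, a.s. non-empty. Let $\gamma$ be an $\mathcal H$-measurable selection. By monotone closedness, it is a lower bound of $(\gamma_n)$.

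Put $n_k=\min\{n:\delta(\gamma_n,\gamma)<2^{-k}\}$. By decomposability, $\gamma_{n_k\wedge N}\in X_{\mathcal H}$ for every $N$. Letting $N\to\infty$ and then $k\to\infty$, we get $\gamma\in X_{\mathcal H}$. □

## 5. APPLICATION IN FINANCE

Families of adapted processes are in general not $\mathcal F$-decomposable. Theorem 4.1 nevertheless applies to them directly.

Let $(\mathcal F_t)_{t=0,\dots,T}$ be a filtration. For each $t$, let $G_t\subset K_t$ be closed $\mathcal F_t$-measurable random subsets of $\mathbb R^d$, where $K_t$ is a cone. The solvency set $G_t$ need not be convex or stable under addition. For a claim $\xi\in L^0(\mathbb R^d,\mathcal F_T)$, let $\mathcal V^\xi$ be the set of adapted processes $V$ such that, a.s.,
$$V_{t-1}-V_t\in G_t\quad(1\le t\le T),\qquad V_T-\xi\in G_T.$$

Positions at time $t$ are ranked by a monotonically closed random preorder $\gg_t$ such that $x\gg_ty$ implies $x-y\in K_t$. If $0\in G_t$ and $G_t+G_t\subset G_t$, one may take the usual relation $x-y\in G_t$. By Example 3.5, one may also use any random convex cone inside $K_t$ that contains $0$. We write $V\gg V'$ if $V_t\gg_tV'_t$ for all $t$.

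We impose the following condition.

**(N)** $K_T\cap(-K_T)=\{0\}$ a.s., and $L^0(-K_t,\mathcal F_t)\cap L^0(K_{t+1},\mathcal F_{t+1})=\{0\}$ for $t<T$.

When $G_t=K_t$, this follows from the two conditions used in [13, Section 5]: $G_t\cap(-G_t)=\{0\}$, and (NA2) in the form $L^0(G_{t+1},\mathcal F_t)\subset L^0(G_t,\mathcal F_t)$.

**Theorem 5.1.** *Under* (N), *every element of $\mathcal V^\xi$ dominates a minimal element of $\mathcal V^\xi$.*

*Proof.* The product preorder on $(\mathbb R^d)^{T+1}$ is monotonically closed, hence short. By Theorem 4.1, it suffices to find a lower bound in $\mathcal V^\xi$ for a decreasing sequence $(V^n)$. Put $V^n_{T+1}=\xi$ and $K_{T+1}=K_T$. For $t\le T$ we have
$$V_t^0-V_t^n\in K_t,\qquad V_t^n-V_{t+1}^n\in K_{t+1}. \tag{5.1}$$

We show by backward induction that $\sup_n|V^n_t|<\infty$ a.s. This is clear at $T+1$. Assume it at $t+1$. On $B=\{\sup_n|V^n_t|=\infty\}\in\mathcal F_t$, the sequence $V_t^n/(1+|V_t^n|)$ has a cluster point of norm one. Select such a point $\eta$ in an $\mathcal F_t$-measurable way, and put $\eta=0$ outside $B$. On $B$, we have $|V^n_t|\to\infty$ along any subsequence that produces $\eta$. Dividing (5.1) by $1+|V^n_t|$ therefore gives $\eta\in(-K_t)\cap K_{t+1}$ a.s. By (N), $\mathbb P(B)=0$.

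We now choose $V_0,\dots,V_T$ successively, with $V_t$ being $\mathcal F_t$-measurable, so that $(V_0,\dots,V_t)$ is a.s. a cluster point of $(V^n_0,\dots,V^n_t)_n$. At each step, the possible values of $V_t$ form an $\mathcal F_t$-measurable random set. It is a.s. non-empty by boundedness, so Theorem 2.1 applies. Since the $G_t$ are closed, $V\in\mathcal V^\xi$. By monotone closedness, $V^n\gg V$ for all $n$. □

## 6. RANDOM MINIMISATION ON A RANDOM SET

Let $D$ be a random set with non-empty values, and let $\gg$ be a random preorder. We look for conditions for the existence of $\operatorname{Essmin}^w_{\mathcal F}(L^0(D,\mathcal F))$ that can be checked for each $\omega$ separately. Minimality involves a universal quantifier over $E$, so Theorem 2.1 cannot be applied directly to $\operatorname{Min}D$.

**Lemma 6.1.** *A selection $\gamma$ is minimal in $L^0(D,\mathcal F)$ if and only if $\gamma(\omega)\in\operatorname{Min}D(\omega)$ a.s.*

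*Proof.* Sufficiency is clear. For necessity, consider the random set $\{y\in D(\omega):\gamma(\omega)\succ_\omega y\}$. If it is non-empty with positive probability, replace $\gamma$ on that event by a selection of it. This gives a strictly smaller element. □

**Theorem 6.2.** *If $D(\omega)$ is a.s. short and σ-inductive, then $\operatorname{Essmin}^w_{\mathcal F}(L^0(D,\mathcal F))$ exists, is non-empty, and consists of the random variables that belong to $\operatorname{Min}D$ a.s.*

*Proof.* For a decreasing sequence of selections $(\gamma_n)$, the random set $\{y\in D:\gamma_n\gg y\text{ for all }n\}$ is a.s. non-empty. Any selection of it is a lower bound. Apply Theorem 4.1 and Lemmas 3.8 and 6.1. □

The assumptions of Theorem 6.2 imply that every chain (totally preordered subset) of $D(\omega)$ has a lower bound. We now determine when this weaker hypothesis suffices.

Recall that analytic sets are the projections of Borel sets, and coanalytic sets are their complements. The $\mathbf\Sigma^1_2$ sets are the projections of coanalytic sets. A set is $\mathbf\Delta^1_2$ if both it and its complement are $\mathbf\Sigma^1_2$.

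**Definition 6.3.** The space $(\Omega,\mathcal F,\mathbb P)$ has *property* (S) if the following holds. Whenever $C\subset\mathcal N^2$ is coanalytic and $\phi\in L^0(\mathcal N,\mathcal F)$ satisfies $C_\phi\ne\emptyset$ a.s., there is $\eta\in L^0(\mathcal N,\mathcal F)$ with $(\phi,\eta)\in C$ a.s.

**Theorem 6.4.** *For a complete probability space, the following are equivalent.*

(a) *Property* (S) *holds.*

(b) *For all $E$, $D$ and $\gg$ such that, a.s., every point of $D(\omega)$ dominates a point of $\operatorname{Min}D(\omega)$, the set $\operatorname{Essmin}^w_{\mathcal F}(L^0(D,\mathcal F))$ exists.*

(c) *For every random order on $[0,1]$ such that, for each $\omega$, every chain has a lower bound, $L^0([0,1],\mathcal F)$ has a minimal element.*

We use three classical facts about standard Borel spaces.

- (Kondô, [10, Theorem 36.14].) A coanalytic subset of a product contains a coanalytic graph with the same projection.
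- ([10, Theorem 27.12 and Section 32.B].) For a coanalytic set $C$, there is a Borel map $\Lambda$ into the linear orders on $\mathbb N$ such that $\Lambda(z)$ is a well-order exactly when $z\in C$.
- (Lusin, [10, Theorem 18.11].) For a Borel subset $B$ of a product, the set of $z$ whose section $B_z$ has exactly one point is coanalytic.

The substantial implication is (c)⇒(a). We shall compare linear orders at the place where they separate, an idea that goes back to Friedman's comparison of ill-founded models [4].

*Proof.* (a)⇒(b). Regard $E$ as a Borel subset of $\mathcal N$, and fix $\gamma\in L^0(D,\mathcal F)$. The random set $\{y\in D:\gamma\gg y\}$ a.s. has minimal points, and they are minimal in $D$. By Lemma 2.2, represent this set and the preorder by Borel sets $D'$ and $R'$, with the same $\phi$. The set
$$C=\{(t,y):y\in D'_t,\text{ and }(y,z)\in R'_t\Rightarrow(z,y)\in R'_t\text{ for all }z\in D'_t\}$$
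is coanalytic. Property (S) and Lemma 6.1 give a minimal selection dominated by $\gamma$.

(b)⇒(c). Apply Zorn's lemma for each $\omega$.

(c)⇒(a). Let $C$ and $\phi$ be as in Definition 6.3. By Kondô's theorem, we may assume that $C$ is the graph of a partial function $s$. Changing $\phi$ on a null set, we assume that all its values lie in $\operatorname{dom}s$. Take $\Lambda$ as above. By adding a point, we arrange that every $\Lambda(t,x)$ has a last element. For $t\in\operatorname{dom}s$, the order type $\rho(t)$ of $\Lambda(t,s(t))$ is then a countable successor ordinal.

We shall construct orders, depending on $t$, whose minimal points describe well-orders of type $\rho(t)$.

*Step 1: comparison of linear orders.* A *list* is a countable, possibly empty, set of real numbers with a linear order, unrelated to the usual one. Initial segments carry the induced order. For lists $L$ and $L'$, write $L\rhd L'$ if there is $a\in L'$ such that:

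- $L'_{<a}$ is an initial segment of $L$;
- $L\setminus L'_{<a}$ has no first point (it may be empty).

This relation is clearly irreflexive. To prove transitivity, let $a$ witness $L\rhd L'$ and let $b$ witness $L'\rhd L''$. Both $I=L'_{<a}$ and $J=L''_{<b}$ are initial segments of $L'$. They differ, since $L'\setminus I$ has a first point and $L'\setminus J$ has none.

If $I\subsetneq J$, then $a\in J$ and $I=L''_{<a}$, so $a$ witnesses $L\rhd L''$. If $J\subsetneq I$, then $J$ is an initial segment of $L$, and $I\setminus J$ is a non-empty initial segment of both $L'\setminus J$ and $L\setminus J$. Hence $L\setminus J$ has no first point, and $b$ witnesses $L\rhd L''$.

Let $w(L)$ be the largest well-ordered initial segment of $L$. Its complement has no first point, and it is contained in every initial segment with this property. Consequently:

(6.1) If $a$ witnesses $L\rhd L'$, then $w(L)$ is an initial segment of $L'_{<a}$, hence of $w(L')$.

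(6.2) If $L'$ is well ordered and $w(L)$ is a proper initial segment of $L'$, then $L\rhd L'$.

*Step 2: admissible codes.* A *code* is a triple $c=(N,<_c,\ell)$, where $<_c$ is a linear order on $N\subset\mathbb N$ and $\ell\in\mathbb R^{\mathbb N}$ is injective on $N$. It describes the list $L(c)=\ell(N)$ with the transported order. Codes form a standard Borel space $\mathcal L$. The relation $L(c)\rhd L(c')$ is Borel, since its definition only quantifies over integers.

Let $B\subset\mathcal N\times\mathcal L\times\mathbb N\times\mathcal N\times\mathcal N$ be the Borel set of all $(t,c,i,x,h)$ such that $i\in N$ and $h$ is an order isomorphism from $\Lambda(t,x)$ onto $\{j\in N:j\le_ci\}$. By Lusin's theorem,
$$U=\{(t,c,i):\text{exactly one pair }(x,h)\text{ satisfies }(t,c,i,x,h)\in B\}$$
is coanalytic.

Suppose that $t\in\operatorname{dom}s$ and that $\{j\in N:j\le_ci\}$ is well ordered. Then $(t,c,i,x,h)\in B$ forces $x=s(t)$. Isomorphisms between well-orders are unique, so $(t,c,i)\in U$ exactly when this segment has type $\rho(t)$.

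Call $c$ *$t$-admissible* if $(t,c,i)\notin U$ for every $i\in N$ that is not the last point of $N$. For $t\in\operatorname{dom}s$, call $c$ *$t$-full* if $L(c)$ is a well-order of type $\rho(t)$. Then:

(6.3) Every $t$-full code is $t$-admissible. If $c$ is $t$-admissible and not $t$-full, then $w(L(c))$ has type less than $\rho(t)$.

The first assertion is immediate. For the second, suppose that $w(L(c))$ has type at least $\rho(t)$. Since $\rho(t)$ is a successor, some segment $\{j:j\le_ci\}$ has type $\rho(t)$. Admissibility forces $i$ to be the last point, so $c$ is $t$-full.

The set of pairs $(t,c)$ with $c$ being $t$-admissible is a countable intersection of analytic sets. It is therefore the projection of a Borel set $H\subset\mathcal N\times\mathcal L\times\mathcal N$. Put $E=\mathcal L\times\mathcal N$. For $v=(c,z)\in E$, write $L(v)=L(c)$. Define
$$v\succ_tv'\iff v'\in H_t\ \text{ and }\ \big(v\notin H_t\ \text{ or }\ L(v)\rhd L(v')\big).$$
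By Step 1, this relation is irreflexive and transitive. It is Borel in $(t,v,v')$. Adding equality, we obtain orders $\gg_t$ on $E$.

*Step 3: every chain has a lower bound.* Fix $t\in\operatorname{dom}s$ and write $\rho(t)=\theta+1$. Call $v$ *full* if $v\in H_t$ and its code is $t$-full.

A full point $v$ is minimal. Otherwise, some $a$ witnesses $L(v)\rhd L(v')$ with $v'\in H_t$. By (6.1), $L(v')_{<a}=L(v)$. So $w(L(v'))$ has type greater than $\rho(t)$, which contradicts (6.3).

Let $\mathcal C\subset E$ be a chain. If it contains a full point, that point is a lower bound. Otherwise, by (6.1) and (6.3), the lists $w(L(v))$, $v\in\mathcal C\cap H_t$, are initial segments of one another and have type at most $\theta$. Their union is a well-order of type at most $\theta$, hence countable. Append unused real numbers to it so as to obtain a well-order of type $\theta+1$. By (6.3), this list is $L(v')$ for some full $v'$. By (6.2) and the definition of $\succ_t$, we have $v\succ_tv'$ for all $v\in\mathcal C$.

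Thus every chain has a lower bound. Applied to one-point chains, the argument also shows that every minimal point is full.

*Step 4: conclusion.* The space $E$ is Borel isomorphic to $[0,1]$, so (c) applies to the random order $\gg_{\phi(\omega)}$. By Lemma 6.1 and Step 3, there is a measurable code $c(\omega)$ that is a.s. $\phi(\omega)$-full. The random set
$$\{(i,x,h):(\phi(\omega),c(\omega),i,x,h)\in B\}$$
is a.s. non-empty, and a.s. all its points satisfy $x=s(\phi(\omega))$. The $x$-coordinate of a measurable selection is the required $\eta$. □

It remains to express (S) in familiar terms. This step is a standard use of uniformization; see [6] for related equivalences.

**Corollary 6.5.**

(i) *The assertions of Theorem 6.4 hold on the Lebesgue space $[0,1]$ if and only if every $\mathbf\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable.*

(ii) *They hold on every complete probability space if and only if every $\mathbf\Sigma^1_2$ subset of $[0,1]$ is Lebesgue measurable.*

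(iii) *If ZFC is consistent, assertion* (c) *for the Lebesgue space is neither provable nor refutable in ZFC.*

*Proof.* Identify $[0,1]$ with $\mathcal N$ by a Borel isomorphism. Given $C$ and $\phi$ as in (S), let $s$ be the function given by Kondô's theorem. For Borel $O$, the set $s^{-1}(O)$ is $\mathbf\Sigma^1_2$.

If all $\mathbf\Sigma^1_2$ sets are Lebesgue measurable, they are measurable for every Borel probability, by the isomorphism theorem for atomless measures [10, Theorem 17.41]. Then $s\circ\phi$ is measurable. On the Lebesgue space, we may take $\phi$ Borel with all its values in $\operatorname{dom}s$. Each set $(s\circ\phi)^{-1}(O)$ is then $\mathbf\Delta^1_2$. This proves sufficiency in (i) and (ii).

For necessity in (i), let $A$ and its complement be the projections of coanalytic sets $C^1$ and $C^0$. Apply (S) with $\phi$ the identity and
$$C=\{(t,(i,x_0,x_1,\dots)):i\in\{0,1\},\ (t,x)\in C^i\}.$$
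The first term of $\eta$ is a.e. the indicator of $A$, so $A$ is measurable.

For necessity in (ii), let $A$ be the projection of a coanalytic set $C$. We may assume that $A$ has positive outer measure. Equip $\Omega=A$ with the trace of the Lebesgue σ-algebra and the normalised outer measure. This is a complete probability space. Apply (S) with $\phi$ the inclusion. The resulting $\eta$ agrees a.s. with the restriction of a Borel map $b$. The set $\{t:(t,b(t))\in C\}$ is coanalytic, hence Lebesgue measurable. It is contained in $A$ and differs from $A$ by a null set. So $A$ is measurable.

Finally, the axiom of constructibility gives a non-measurable $\mathbf\Delta^1_2$ set [18, Chapter 25]. Martin's axiom with $2^{\aleph_0}>\aleph_1$ makes all $\mathbf\Sigma^1_2$ sets measurable [14]. Each of these assumptions is consistent with ZFC if ZFC is consistent, so (iii) follows from (i). □

**Remark 6.6.** The family $L^0([0,1],\mathcal F)$ in Theorem 6.4(c) is closed, decomposable and uniformly bounded. It thus satisfies all the assumptions that [13, Theorem 4.1] places on $X$. Even for this family, ZFC (if consistent) does not allow the assumptions of Theorem 6.2 to be replaced by the hypothesis of Zorn's lemma.

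## REFERENCES

[1] Boistard A., Carassus L. and Issaoui S. Robust no-arbitrage under projective determinacy. *Mathematics and Financial Economics*, 19 (2025), 687–710.

[2] Brézis H. and Browder F. E. A general principle on ordered sets in nonlinear functional analysis. *Advances in Mathematics*, 21 (1976), 355–364.

[3] Castaing C. and Valadier M. *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Mathematics 580, Springer, 1977.

[4] Friedman H. Higher set theory and mathematical practice. *Annals of Mathematical Logic*, 2 (1971), 325–357.

[5] Harrington L., Marker D. and Shelah S. Borel orderings. *Transactions of the American Mathematical Society*, 310 (1988), 293–302.

[6] Ikegami D. Borel approximation of coanalytic sets with Borel sections and the regularity properties for $\Sigma^1_2$ sets of reals. *RIMS Kôkyûroku*, 1754 (2011).

[7] Kabanov Y. and Lépinette E. Essential supremum with respect to a random partial order. *Journal of Mathematical Economics*, 49 (2013), 478–487.

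[8] Kabanov Y. and Lépinette E. Essential supremum and essential maximum with respect to random preference relations. *Journal of Mathematical Economics*, 49 (2013), 488–495.

[9] Kabanov Y. and Safarian M. *Markets with Transaction Costs. Mathematical Theory*. Springer, 2009.

[10] Kechris A. S. *Classical Descriptive Set Theory*. Springer, 1995.

[11] Keisler H. J. Logic with the quantifier "there exist uncountably many". *Annals of Mathematical Logic*, 1 (1970), 1–93.

[12] Kubiś W. and Shelah S. Analytic colorings. *Annals of Pure and Applied Logic*, 121 (2003), 145–161.

[13] Lépinette E. Random optimization on random sets. *Mathematical Methods of Operations Research*, 91 (2020). Statements are numbered as in hal-01779181v2.

[14] Martin D. A. and Solovay R. M. Internal Cohen extensions. *Annals of Mathematical Logic*, 2 (1970), 143–178.

[15] Shelah S. Borel sets with large squares. *Fundamenta Mathematicae*, 159 (1999), 1–50.

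[16] Todorcevic S. A construction scheme for non-separable structures. *Advances in Mathematics*, 313 (2017), 564–589.

[17] Velleman D. ω-morasses, and a weak form of Martin's axiom provable in ZFC. *Transactions of the American Mathematical Society*, 285 (1984), 617–627.

[18] Jech T. *Set Theory*. Third millennium edition, Springer, 2003.
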